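\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NF}{\mathcal{N}_{\mathcal{F}}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\dist}{\mathrm{dist}}

\title{Statistical Robustness of Kernel Learning Estimators:\\ Short Proofs by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
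Zhang, Xu and Sun \cite{ZXS} showed that the law of a regularized kernel learning estimator is stable under perturbation of the data distribution, qualitatively in the Prokhorov metric and quantitatively in the Kantorovich metric. We give short proofs of these theorems by coupling the clean and perturbed samples and comparing the two estimators directly. When the regularization parameter stays away from zero, qualitative robustness follows from strong convexity and Fatou's lemma. No uniform Glivenko--Cantelli theorem is needed, and the conclusion holds for every sample size and without a higher moment bound. For a vanishing parameter we add the ordinary law of large numbers. In that case the original proof uses compactness of the feasible set, which its statement omits. We prove the result with compactness, show by an example that it is false without, and prove that it always holds in the weak topology. The quantitative theorems, including the one for nonconvex costs, are obtained without an implicit function theorem or a covering argument.
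\end{abstract}

\noindent\textbf{Keywords.} Kernel learning estimator; statistical robustness; coupling; strong regularity

\section{Introduction}

A kernel learning estimator is a minimizer, or a stationary point, of a regularized empirical risk over a convex subset $\F$ of a reproducing kernel Hilbert space (RKHS). Suppose that the training data are meant to come from a distribution $P$ but in fact come from a nearby distribution $Q$. Following Hampel \cite{Ham71}, the estimator is called statistically robust if its laws under $P$ and $Q$ are close, uniformly in the sample size.

Hable and Christmann \cite{HaC11} prove qualitative robustness of unconstrained support vector machines with a Lipschitz loss and a bounded kernel. They show that the population minimizer is continuous in $P$ and then apply the theorem of Hampel and Cuevas \cite{Cue88}. Guo, Xu and Zhang \cite{GXZ23} study the optimal value for costs of more general growth, and Guo and Xu \cite{GuX23} study solutions of finite-dimensional stochastic generalized equations. Eckstein, Iske and Trabs \cite{EIT23} prove stability of kernel ridge regression in the Wasserstein distance.

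Zhang, Xu and Sun \cite{ZXS} treat the constrained estimator itself. Their main result has a qualitative form \cite[Theorem~3.1]{ZXS} and a quantitative form \cite[Theorems~4.3 and~4.4]{ZXS}; our numbering refers to the version of June 2024. The qualitative proof passes through the two population minimizers. It combines uniform convergence of risks, Berge's maximum theorem, a growth estimate and the uniform Glivenko--Cantelli theorem of Kr\"atschmer, Schied and Z\"ahle \cite{KSZ12}. The quantitative proofs use two implicit function theorems, one due to Robinson \cite{Rob80} and one derived from Schauder's fixed point theorem. They then join local estimates along chains of balls and finish with a lemma on product measures from \cite{GuX21}. This paper shortens these arguments, in three steps.

First, we prove the qualitative theorem by drawing the two samples in pairs (Theorem~\ref{thm:qual}). Strong convexity bounds the squared distance between the two estimators by an average over the pairs, and Fatou's lemma shows that this average has small mean. When the regularization parameter is bounded away from zero, this is the entire proof. It involves no population minimizer and no limit in the sample size.

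Second, we treat a vanishing regularization parameter with the same coupling and the law of large numbers under the single distribution $P$. Here the original statement needs a correction. Theorem~3.1 of \cite{ZXS} assumes that $\F$ is bounded, whereas its proof takes $\F$ to be compact in norm. We prove part (i) for bounded $\F$, as stated. We prove part (ii) for compact $\F$, and for bounded $\F$ in the weak topology. Example~\ref{ex:counter} shows that part (ii) is false in the norm topology if $\F$ is only bounded.

Third, we prove the quantitative theorems. For nonconvex costs, the hypotheses of \cite{ZXS} already provide a continuous branch of solutions, so no solution has to be constructed. We insert the branch into the linearized problem and obtain its global Lipschitz continuity from a single estimate (Theorems~\ref{thm:lip} and~\ref{thm:quant}). For convex costs, the result follows in a few lines from the inequality used in the qualitative proof (Theorem~\ref{thm:convex}).

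The ingredients are not new. Lemma~\ref{lem:two} is the standard perturbation inequality for strongly convex problems, familiar from algorithmic stability \cite{BoE02,SSSS10}; see also \cite[Section~4.4]{BoS00}. Relating robustness to distances between samples, and to couplings, goes back to Hampel \cite{Ham71}, Papantoni-Kazakos and Gray \cite{PaG79}, and Boente, Fraiman and Yohai \cite{BFY87}. Our transport cost $\rho$ is the symmetric form of the regret with which Peyrousset and Tran \cite{PeT26} bound optimal values. The linearization in Theorem~\ref{thm:lip} is Robinson's \cite{Rob80}, and \eqref{eq:transfer} is a coupling version of \cite[Lemma~1]{GuX21}. Our contribution is to show that these elementary arguments suffice for the theorems of \cite{ZXS}. Each is proved below.

Section~\ref{sec:prelim} fixes the model and lists the textbook facts that we use. Sections~\ref{sec:qual} and~\ref{sec:quant} prove the qualitative and quantitative results, and Section~\ref{sec:end} closes with some remarks.

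\section{Problem statement and preliminaries}\label{sec:prelim}

\subsection{The risk minimization model}

Let $X\subset\R^n$, $Y\subset\R$ and $Z=X\times Y$, and write $z=(x,y)$. Let $k$ be a continuous positive semidefinite kernel on $X$, with RKHS $\Hk$ and norm $\|\cdot\|_k$. Thus $f(x)=\langle f,k_x\rangle$, where $k_x=k(\cdot,x)$. The map $x\mapsto k_x$ is continuous, which is condition (K1) of \cite{ZXS}, and so $\Hk$ is separable. Let $\F\subset\Hk$ be nonempty, closed and convex. If $\F$ is bounded, then its weak topology is compact and metrizable.

For a cost function $c:Z\times\R\to\R_+$ and a Borel probability measure $Q\in\mathscr P(Z)$, put
\[
\ell(z,f):=c(z,f(x)),\qquad R_Q(f):=\E_Q[\ell(z,f)],\qquad R_Q^\lambda(f):=R_Q(f)+\lambda\|f\|_k^2 .
\]
Let $P_N$ and $Q_N$ be the empirical measures of two samples $S=(z^1,\dots,z^N)$ and $\tilde S=(\tilde z^1,\dots,\tilde z^N)$. The \emph{kernel learning estimator} $\widehat f(S,\lambda)$ is a minimizer of $R_{P_N}^\lambda$ over $\F$, except in Theorem~\ref{thm:quant}, where it is a stationary point. If there are several minimizers, any measurable choice is allowed. We denote the law of the estimator under $Q$ by
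\[
\mu_Q^{N,\lambda}:=Q^{\otimes N}\circ\widehat f(\cdot,\lambda)^{-1}.
\]

\subsection{Probability metrics}

On a separable metric space, with $A^\epsilon$ the open $\epsilon$-neighborhood of $A$, the Prokhorov metric is
\[
\dd_{\rm Prok}(\mu,\nu):=\inf\{\epsilon>0:\ \mu(A)\le\nu(A^\epsilon)+\epsilon\ \text{ for all Borel sets }A\}.
\]
For a continuous $\psi:Z\to\R_+$, let $\M_Z^\psi:=\{Q\in\mathscr P(Z):\E_Q[\psi]<\infty\}$. The $\psi$-weak topology on this set is given by the metric
\[
\dd_\psi(P,Q):=\dd_{\rm Prok}(P,Q)+\big|\E_P[\psi]-\E_Q[\psi]\big| .
\]
For $p\ge1$ let $L_p(z,z'):=\max\{1,\|z\|,\|z'\|\}^{p-1}$. The Fortet--Mourier metric $\dd_{\rm FM}(P,Q)$ of order $p$ is the supremum of $|\E_P[h]-\E_Q[h]|$ over all $h$ satisfying $|h(z)-h(z')|\le L_p(z,z')\|z-z'\|$. The Kantorovich metric $\dd_K$, on $Z$ or on $\Hk$, is the same supremum over $1$-Lipschitz functions.

We use the following facts from \cite[Chapter~11]{Dud02}.
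\begin{itemize}
\item[(T1)] The Prokhorov metric metrizes weak convergence. If $Q_j\to Q$ weakly on $Z$, there are random vectors $z_j\sim Q_j$ and $z\sim Q$ on one probability space with $z_j\to z$ almost surely (Skorokhod).
\item[(T2)] The empirical measures of an iid sequence with law $P$ converge weakly to $P$ almost surely (Varadarajan).
\item[(T3)] If $Z$ is closed, every tight sequence in $\mathscr P(Z)$ has a weakly convergent subsequence (Prokhorov).
\item[(T4)] If $P,Q\in\mathscr P(Z)$ have finite first moments, then $\dd_K(P,Q)=\inf_\pi\E_\pi\|z-\tilde z\|$ (Kantorovich--Rubinstein). Here $\pi$ ranges over the \emph{couplings} of $P$ and $Q$, that is, the laws of pairs $(z,\tilde z)$ with $z\sim P$ and $\tilde z\sim Q$.
\end{itemize}

\subsection{Data perturbation and coupled samples}

Given a coupling $\pi$ of $P$ and $Q$, draw the pairs $(z^i,\tilde z^i)$ independently from $\pi$. We call $S$ and $\tilde S$ \emph{$\pi$-coupled samples} and write
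\[
f:=\widehat f(S,\lambda),\qquad \tilde f:=\widehat f(\tilde S,\lambda).
\]
Whatever $\pi$ is, $f$ and $\tilde f$ have laws $\mu_P^{N,\lambda}$ and $\mu_Q^{N,\lambda}$. Let $d$ be the metric used on $\F$. Since $\{f\in A\}\subset\{\tilde f\in A^\epsilon\}\cup\{d(f,\tilde f)\ge\epsilon\}$,
\begin{equation}\label{eq:prok}
\Prob\big(d(f,\tilde f)\ge\epsilon\big)\le\epsilon
\quad\Longrightarrow\quad
\dd_{\rm Prok}\big(\mu_P^{N,\lambda},\mu_Q^{N,\lambda}\big)\le\epsilon .
\end{equation}
Also, $|\E h(f)-\E h(\tilde f)|\le\E\|f-\tilde f\|_k$ for every $1$-Lipschitz $h$. Hence, if $Z$ is bounded, (T4) gives
\begin{equation}\label{eq:transfer}
\|f-\tilde f\|_k\le\frac CN\sum_{i=1}^N\|z^i-\tilde z^i\|\ \text{ a.s.\ for every }\pi
\quad\Longrightarrow\quad
\dd_K\big(\mu_P^{N,\lambda},\mu_Q^{N,\lambda}\big)\le C\,\dd_K(P,Q).
\end{equation}

\section{Qualitative statistical robustness}\label{sec:qual}

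We keep the labels that the conditions on $c$ have in \cite{ZXS}.

\begin{assumption}\label{ass:qual}
The cost function and the feasible set satisfy the following.
\begin{itemize}
\item[\rm(C1)] $c(z,\cdot)$ is convex for $P$-almost every $z$.
\item[\rm(C2)] There is a continuous function $\psi$ with $\ell(z,f)\le\psi(z)$ for all $z\in Z$ and $f\in\F$.
\item[\rm(C3)] $c$ is continuous.
\item[\rm(B)] There is $\beta>0$ with $\|f\|_k\le\beta$ for all $f\in\F$.
\end{itemize}
\end{assumption}

In \cite{ZXS}, (C3) is phrased as uniform continuity on compact sets, which is equivalent. The second argument of $c$ is sometimes restricted there to $Y$, viewed as the set of possible predictions. This makes no difference below, because we only use predictions $f(x)$ with $f\in\F$.

We measure the distance between two data points by their effect on the cost. Define
\[
\rho(z,\tilde z):=\sup_{f\in\F}|\ell(z,f)-\ell(\tilde z,f)|,
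\qquad
W(P,Q):=\inf_\pi\E_\pi[\rho],
\]
where $\pi$ ranges over the couplings of $P$ and $Q$.

\begin{lemma}\label{lem:coupling}
Let {\rm(C2), (C3)} and {\rm(B)} hold, and give $\F$ its weak topology. Then $\ell$ is continuous on $Z\times\F$ and $\rho$ is continuous on $Z\times Z$. If $P,Q_j\in\M_Z^\psi$ and $\dd_\psi(P,Q_j)\to0$, then $W(P,Q_j)\to0$.
\end{lemma}

\begin{proof}
If $x_j\to x$ and $f_j\to f$ weakly in $\F$, then
\[
|f_j(x_j)-f(x)|\le\beta\|k_{x_j}-k_x\|_k+|\langle f_j-f,k_x\rangle|\to0 .
\]
So $\ell$ is continuous, and so is $\rho$, being the maximum of a jointly continuous function over the compact space $\F$. Take $z_j\sim Q_j$ and $z\sim P$ as in (T1). The variables $\psi(z)+\psi(z_j)-\rho(z,z_j)$ are nonnegative by (C2), and they tend to $2\psi(z)$ almost surely. Since $\E\psi(z_j)\to\E\psi(z)<\infty$, Fatou's lemma gives
\[
2\,\E\psi(z)\le2\,\E\psi(z)-\limsup_j\E\rho(z,z_j).
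\]
Hence $W(P,Q_j)\le\E\rho(z,z_j)\to0$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\lambda>0$, and let $f$ and $\tilde f$ minimize $R_{P_N}^\lambda$ and $R_{Q_N}^\lambda$ over $\F$. If $c(z^i,\cdot)$ is convex for each $i$, then
\begin{equation}\label{eq:two}
\lambda\|\tilde f-f\|_k^2\le\frac1N\sum_{i=1}^N\Big[\ell(z^i,\tilde f)-\ell(\tilde z^i,\tilde f)-\ell(z^i,f)+\ell(\tilde z^i,f)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Put $J=R_{P_N}^\lambda$. For $0<t<1$,
\[
J(f)\le J\big((1-t)f+t\tilde f\big)\le(1-t)J(f)+tJ(\tilde f)-\lambda t(1-t)\|\tilde f-f\|_k^2 .
\]
Subtract $J(f)$, divide by $t$ and let $t\downarrow0$ to get $\lambda\|\tilde f-f\|_k^2\le J(\tilde f)-J(f)$. Now add $0\le R_{Q_N}^\lambda(f)-R_{Q_N}^\lambda(\tilde f)$. The penalty terms cancel, leaving \eqref{eq:two}.
\end{proof}

\begin{theorem}[Qualitative statistical robustness]\label{thm:qual}
Let Assumption~\ref{ass:qual} hold, and let $P\in\M_Z^\psi$ and $\epsilon>0$.
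\begin{itemize}
\item[\rm(i)] Give $\F$ the norm distance, and let $\tau>0$. There is $\delta>0$ such that
\begin{equation}\label{eq:robust}
Q\in\M_Z^\psi,\quad\dd_\psi(P,Q)\le\delta
\quad\Longrightarrow\quad
\dd_{\rm Prok}\big(\mu_P^{N,\lambda},\mu_Q^{N,\lambda}\big)\le\epsilon
\end{equation}
for all $N\ge1$ and all $\lambda\ge\tau$.
\item[\rm(ii)] Suppose that $R_P$ has a unique minimizer $f_P$ over $\F$, and let $0\le\lambda_N\to0$. Give $\F$ any metric $d$ that induces its weak topology; if $\F$ is compact in norm, the norm distance is such a metric. Then there are $\delta>0$ and $N_0$ such that \eqref{eq:robust} holds for all $N\ge N_0$ with $\lambda=\lambda_N$.
\end{itemize}
\end{theorem}

Part (i) contains \cite[Theorem~3.1(i)]{ZXS}. That statement takes $\lambda_N\downarrow\tau$ and $N$ large, and restricts $P$ and $Q$ to the subset $\{Q:\E_Q[\psi^\gamma]\le M_1\}$ of $\M_Z^\psi$, where $\gamma>1$. Part (ii) contains \cite[Theorem~3.1(ii)]{ZXS} under the compactness used in its proof. The two topologies do agree on a norm-compact set, because a continuous bijection from a compact space onto a Hausdorff space is a homeomorphism.

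\begin{proof}[Proof of Theorem~\ref{thm:qual}]
For $\pi$-coupled samples put $\bar\rho:=\frac1N\sum_i\rho(z^i,\tilde z^i)$, so that $\E\bar\rho=\E_\pi[\rho]$.

\emph{Part (i).} By Lemma~\ref{lem:coupling}, there is $\delta>0$ such that every $Q$ as in \eqref{eq:robust} has a coupling $\pi$ with $P$ for which $\E_\pi[\rho]\le\tau\epsilon^3/2$. By (C1), inequality \eqref{eq:two} holds almost surely, and its right side is at most $2\bar\rho$. Markov's inequality gives
\[
\Prob\big(\|\tilde f-f\|_k\ge\epsilon\big)\le\frac{2\,\E\bar\rho}{\lambda\epsilon^2}\le\epsilon ,
\]
and \eqref{eq:prok} finishes the proof.

\emph{Part (ii).} By dominated convergence, $R_P$ is continuous on the compact space $(\F,d)$. Its minimizer is unique, so there is $\eta>0$ such that, for $h\in\F$,
\begin{equation}\label{eq:wellposed}
R_P(h)-R_P(f_P)<2\eta\quad\Longrightarrow\quad d(h,f_P)<\epsilon/2 .
\end{equation}
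By (T2) and the law of large numbers for $\psi$, we have $\dd_\psi(P,P_N)\to0$ almost surely. Lemma~\ref{lem:coupling} then gives
\[
\Delta_N:=\sup_{h\in\F}|R_{P_N}(h)-R_P(h)|\le W(P,P_N)\to0\quad\text{almost surely}.
\]
Both $R_{P_N}$ and $R_{Q_N}$ are within $\Delta_N+\bar\rho$ of $R_P$ on $\F$. Comparing each estimator with $f_P$ in its own minimization problem, we find
\begin{equation}\label{eq:excess}
R_P(h)-R_P(f_P)\le(2\Delta_N+\lambda_N\beta^2)+2\bar\rho\qquad\text{for }h=f\text{ and }h=\tilde f .
\end{equation}
Choose $N_0$ so that $\Prob(2\Delta_N+\lambda_N\beta^2\ge\eta)\le\epsilon/2$ for $N\ge N_0$. This choice does not involve $Q$. By Lemma~\ref{lem:coupling}, choose $\delta$ so that every $Q$ as in \eqref{eq:robust} has a coupling with $\E_\pi[\rho]\le\epsilon\eta/4$. Then $\Prob(2\bar\rho\ge\eta)\le\epsilon/2$. Outside these two events, \eqref{eq:wellposed} and \eqref{eq:excess} give $d(f,\tilde f)<\epsilon$. Apply \eqref{eq:prok}.
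\end{proof}

\begin{remark}\label{rem:cons}
The proof of part (ii) gives two further facts.
\begin{itemize}
\item[(i)] Taking $\tilde S=S$ in \eqref{eq:excess} shows that, under $P$, the estimator $\widehat f(S,\lambda_N)$ converges weakly to $f_P$ almost surely.
\item[(ii)] The choice of $d$ matters only for \eqref{eq:wellposed}. So part (ii) holds in norm, without compactness, whenever all minimizing sequences of $R_P$ converge in norm. This covers a strongly convex $R_P$, and hence the sufficient condition for uniqueness given in \cite{ZXS}.
\end{itemize}
\end{remark}

Hable and Christmann \cite{HaC11} observed that a vanishing parameter destroys robustness of the unconstrained estimator. The next example shows that a bounded feasible set and a unique minimizer do not restore it in norm.

\begin{example}\label{ex:counter}
Let $X=[0,1]$, $Y=[-1,1]$, $c(z,w)=(y-w)^2$ and $k(x,x')=\min\{x,x'\}$. Then $\Hk$ consists of the absolutely continuous functions with $f(0)=0$ and $\|f\|_k^2=\int_0^1f'(x)^2\,dx<\infty$. Let $\F$ be its closed unit ball. All predictions lie in $Y$, and Assumption~\ref{ass:qual} holds with $\psi\equiv4$. Every distribution satisfies the moment bound of \cite{ZXS} with $M_1=4^\gamma$. Put
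\[
e_m(x):=\frac{\sqrt2\,\sin(m\pi x)}{m\pi},\qquad\text{so that }\|e_m\|_k=1\text{ and }\sup_x|e_m(x)|\to0 .
\]
For $x$ uniform on $X$, let $P$ be the law of $(x,0)$ and $Q^m$ the law of $(x,e_m(x))$. Then $\dd_\psi(P,Q^m)\to0$. The unique minimizers of $R_P$ and $R_{Q^m}$ over $\F$ are $0$ and $e_m$. Thus all the stated hypotheses of \cite[Theorem~3.1(ii)]{ZXS} hold.

Let $0<\lambda_N\to0$ and fix $m$. Under $P$ the estimator is $0$. Under $Q^m$, Remark~\ref{rem:cons}(i) gives $\|\widehat f\|_k\ge\langle\widehat f,e_m\rangle\to1$ almost surely. So the mass that $\mu_{Q^m}^{N,\lambda_N}$ gives to $\{\|f\|_k<1/2\}$ tends to $0$. Taking $A=\{0\}$ in the definition of the Prokhorov metric for the norm distance, we get
\[
\dd_{\rm Prok}\big(\mu_P^{N,\lambda_N},\mu_{Q^m}^{N,\lambda_N}\big)\ge\tfrac12\qquad\text{for all large }N .
\]
Since $m$ is arbitrary, no $\delta$ and $N_0$ can work for $\epsilon<1/2$.
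\end{example}

\section{Quantitative statistical robustness}\label{sec:quant}

For smoother costs the distance between the two laws is bounded by a multiple of $\dd_K(P,Q)$. In this section Assumption~\ref{ass:qual} is not in force, except where a part of it is named.

\subsection{First order optimality condition}

Write $c_2'$ and $c_2''$ for the derivatives of $c$ in its second argument.

\begin{assumption}\label{ass:quant}
There are constants $C_1,C_2,C_3>0$ and $p_1,p_2\ge1$ such that, for all values of the arguments,
\begin{itemize}
\item[\rm(C4)$'$] $|c_2'(z,w)-c_2'(z',w')|\le C_1L_{p_1}(z,z')\,(\|z-z'\|+|w-w'|)$;
\item[\rm(C5)] $|c_2''(z,w)-c_2''(z',w')|\le C_2L_{p_2}(z,z')\,(\|z-z'\|+|w-w'|)$;
\item[\rm(K1)$'$] $\|k_x-k_{x'}\|_k\le C_3\|x-x'\|$.
\end{itemize}
\end{assumption}

With $T_xh:=\langle h,k_x\rangle k_x$, the gradient and the Hessian of $\ell(z,\cdot)$ are
\[
g(z,f):=c_2'(z,f(x))\,k_x,\qquad H(z,f):=c_2''(z,f(x))\,T_x .
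\]

\begin{lemma}\label{lem:growth}
Let Assumption~\ref{ass:quant} hold. For every bounded set $\F_0\subset\F$ there is $C$ such that, for $f,f'\in\F_0$ and $z,z'\in Z$,
\begin{align}
\|g(z,f)-g(z',f)\|_k&\le C\,L_{p_1+1}(z,z')\,\|z-z'\|,\label{eq:g}\\
\|H(z,f)-H(z',f)\|&\le C\,L_{p_2+2}(z,z')\,\|z-z'\|,\label{eq:Hz}\\
\|H(z,f)-H(z,f')\|&\le C\max\{1,\|z\|\}^{p_2+2}\,\|f-f'\|_k .\label{eq:Hf}
\end{align}
Inequality \eqref{eq:g} does not need {\rm(C5)}.
\end{lemma}

\begin{proof}
Say that a map $a$ from $Z$ to a normed space has order $q$ if, for some $C$,
\[
\|a(z)-a(z')\|\le CL_q(z,z')\|z-z'\|\quad\text{and}\quad\|a(z)\|\le C\max\{1,\|z\|\}^q .
\]
The second bound follows from the first and a bound at one point. Orders add under bounded bilinear products, since
\[
a(z)b(z)-a(z')b(z')=a(z)\big(b(z)-b(z')\big)+\big(a(z)-a(z')\big)b(z').
\]
We have $|f(x)-f(x')|\le C_3\|f\|_k\|x-x'\|$. So $k_x$, $c_2'(z,f(x))$ and $c_2''(z,f(x))$ have orders $1$, $p_1$ and $p_2$, uniformly in $f\in\F_0$. This gives \eqref{eq:g} and \eqref{eq:Hz}. By (C5), the left side of \eqref{eq:Hf} is at most $C_2L_{p_2}(z,z)\|k_x\|_k^3\|f-f'\|_k$, which gives the last bound.
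\end{proof}

Fix $p\ge\max\{p_1+1,p_2+2\}$, $\gamma>1$, $M_2>0$ and $0\le\tau\le\bar\lambda$, and define
\[
\M:=\{Q\in\mathscr P(Z):\E_Q\|z\|^{p\gamma}\le M_2\},\qquad U:=\M\times[\tau,\bar\lambda].
\]
We give $U$ the product of the $\|\cdot\|^p$-weak topology and the usual topology. For $u=(Q,\lambda)$ and $v=(Q',\lambda')$ put $\dist(u,v):=\dd_{\rm FM}(Q,Q')+|\lambda-\lambda'|$, with $\dd_{\rm FM}$ of order $p$. Set
\[
G_u(f):=\E_Q[g(z,f)]+2\lambda f,\qquad DG_u(f):=\E_Q[H(z,f)]+2\lambda I .
\]
The integrands are continuous and $O(1+\|z\|^p)$, so both expectations exist. By the fundamental theorem of calculus and Fubini's theorem,
\begin{equation}\label{eq:ftc}
G_u(f+h)-G_u(f)=\int_0^1DG_u(f+th)\,h\,dt\qquad(f,\,f+h\in\F).
\end{equation}
Compose $g$ and $H$ with linear functionals of norm one, and use \eqref{eq:g} and \eqref{eq:Hz} in the definition of $\dd_{\rm FM}$. Together with \eqref{eq:Hf} and the moment bound, this gives a constant $L$, depending on $\F_0$, with
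\begin{equation}\label{eq:G}
\begin{aligned}
\|G_u(f)-G_v(f)\|_k&\le L\,\dist(u,v),\\
\|DG_u(f)-DG_v(f')\|&\le L\big(\dist(u,v)+\|f-f'\|_k\big)
\end{aligned}
\end{equation}
for all $u,v\in U$ and $f,f'\in\F_0$.

A \emph{stationary point} for $u$ is a solution $f\in\F$ of
\begin{equation}\label{eq:kkt}
0\in G_u(f)+\NF(f),
\end{equation}
where $\NF$ is the normal cone to $\F$. A solution $f_u$ is \emph{strongly regular} if it has a neighborhood $V$ with the following property. For all $r$ near $0$, the linearized problem
\begin{equation}\label{eq:lin}
r\in G_u(f_u)+DG_u(f_u)(f-f_u)+\NF(f)
\end{equation}
has exactly one solution $f=\zeta(r)$ in $V$, and $\zeta$ is Lipschitz continuous near $0$.

\subsection{Lipschitz continuity of the stationary solution}

The next theorem is the global stability result \cite[Theorem~4.2(iii)]{ZXS} for closed $Z$. Conditions (a) and (b) are the ones assumed there.

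\begin{theorem}[Lipschitz continuity]\label{thm:lip}
Let $Z$ be closed and let Assumption~\ref{ass:quant} hold. For each $u\in U$ let $f_u$ solve \eqref{eq:kkt}. Assume that {\rm(a)} $u\mapsto f_u$ is continuous and {\rm(b)} every $f_u$ is strongly regular. Then there is $C$ such that
\[
\|f_u-f_v\|_k\le C\,\dist(u,v)\qquad\text{for all }u,v\in U .
\]
\end{theorem}

\begin{proof}
Otherwise there are $u_j,v_j\in U$ such that $h_j:=f_{u_j}-f_{v_j}$ satisfies
\begin{equation}\label{eq:bad}
\|h_j\|_k>j\,\dist(u_j,v_j).
\end{equation}

\underline{Step 1.} We pass to a common limit. Any sequence $Q_j$ in $\M$ is tight. By (T3) and (T1), along a subsequence there are $z_j\sim Q_j$ and $z\sim Q$ with $z_j\to z$ almost surely, and $Q\in\M$ by Fatou's lemma. The variables $\|z_j\|^p$ and $L_p(z_j,z)\|z_j-z\|$ converge almost surely and are bounded in $L^\gamma$, so they converge in mean. Thus $Q_j\to Q$ in the $\|\cdot\|^p$-weak topology, and
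\[
\dd_{\rm FM}(Q_j,Q)\le\E\big[L_p(z_j,z)\|z_j-z\|\big]\to0 .
\]
We may therefore assume that $u_j\to u$ and $v_j\to v$, both in the topology of $U$ and for $\dist$. By (a), the sequence $h_j$ is bounded, so \eqref{eq:bad} forces $u=v$. Hence $f_{u_j}$ and $f_{v_j}$ both tend to $f_u$.

\underline{Step 2.} We linearize at the limit. Put $A:=DG_u(f_u)$ and, for $w\in U$,
\[
r_w:=G_u(f_u)+A(f_w-f_u)-G_w(f_w).
\]
Since $-G_w(f_w)\in\NF(f_w)$, the point $f_w$ solves \eqref{eq:lin} with $r=r_w$. By \eqref{eq:ftc} and \eqref{eq:G}, both $r_{u_j}$ and $r_{v_j}$ tend to $0$. So by (b), for large $j$ we have $f_{u_j}=\zeta(r_{u_j})$ and $f_{v_j}=\zeta(r_{v_j})$. If $\kappa$ is a Lipschitz constant of $\zeta$, then
\begin{align*}
\|h_j\|_k&\le\kappa\,\|r_{u_j}-r_{v_j}\|_k\\
&=\kappa\,\Big\|\int_0^1\big(A-DG_{u_j}(f_{v_j}+th_j)\big)h_j\,dt+G_{v_j}(f_{v_j})-G_{u_j}(f_{v_j})\Big\|_k\\
&\le\kappa\big(o(1)+L/j\big)\|h_j\|_k ,
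\end{align*}
by \eqref{eq:ftc}, \eqref{eq:G} and \eqref{eq:bad}. This is impossible for large $j$, because $h_j\ne0$ by \eqref{eq:bad}.
\end{proof}

\subsection{Bounds in the Kantorovich metric}

\subsubsection{Twice differentiable cost functions}

\begin{theorem}[Quantitative statistical robustness of the stationary point]\label{thm:quant}
Under the hypotheses of Theorem~\ref{thm:lip}, let $Z$ be compact and let $\M$ contain all empirical measures. Put $\widehat f(S,\lambda):=f_{(P_N,\lambda)}$. Then there is $\widetilde C$ such that
\[
\dd_K\big(\mu_P^{N,\lambda},\mu_Q^{N,\lambda}\big)\le\widetilde C\,\dd_K(P,Q)
\]
for all $P,Q\in\mathscr P(Z)$, $N\ge1$ and $\lambda\in[\tau,\bar\lambda]$.
\end{theorem}

This is \cite[Theorem~4.3]{ZXS}, which inherits the condition on empirical measures from \cite[Theorem~4.2(iv)]{ZXS}. The cost need not be convex and $\F$ need not be bounded. The growth conditions (C2)$'$ and (C3)$''$ of \cite{ZXS} are not used.

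\begin{proof}
Let $K:=\max_{Z\times Z}L_p$. Every test function for $\dd_{\rm FM}$ is $K$-Lipschitz, so Theorem~\ref{thm:lip} gives
\[
\|\widehat f(S,\lambda)-\widehat f(\tilde S,\lambda)\|_k\le C\,\dd_{\rm FM}(P_N,Q_N)\le\frac{CK}N\sum_{i=1}^N\|z^i-\tilde z^i\| .
\]
Apply \eqref{eq:transfer}.
\end{proof}

\subsubsection{Convex cost functions with one derivative}

\begin{theorem}[Quantitative statistical robustness of the minimizer]\label{thm:convex}
Let $Z$ be bounded and let {\rm(B), (C4)$'$} and {\rm(K1)$'$} hold. Then there is $K$ such that
\[
\dd_K\big(\mu_P^{N,\lambda},\mu_Q^{N,\lambda}\big)\le\frac K\lambda\,\dd_K(P,Q)
\]
for all $P$ satisfying {\rm(C1)}, all $Q\in\mathscr P(Z)$, $N\ge1$ and $\lambda>0$.
\end{theorem}

This contains \cite[Theorem~4.4]{ZXS}. The hypothesis $\sup_zL_p(z,z)<\infty$ made there says that $Z$ is bounded, since $p\ge p_1+1>1$. We do not need the minimizer to be an interior point of $\F$, or $N$ to be large.

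\begin{proof}
By \eqref{eq:g}, the maps $g(\cdot,h)$, $h\in\F$, have a common Lipschitz constant $K$ on $Z$. Put $f_t:=f+t(\tilde f-f)\in\F$. The $i$-th bracket in \eqref{eq:two} equals
\[
\int_0^1\big\langle g(z^i,f_t)-g(\tilde z^i,f_t),\,\tilde f-f\big\rangle\,dt\le K\,\|z^i-\tilde z^i\|\,\|\tilde f-f\|_k .
\]
Hence $\|\tilde f-f\|_k\le\frac K{\lambda N}\sum_i\|z^i-\tilde z^i\|$ almost surely, for every coupling. Apply \eqref{eq:transfer}.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Statistical robustness compares two laws and leaves the joint distribution of the two samples free. Choosing that distribution reduces the robustness theorems of \cite{ZXS} to deterministic comparisons of two solutions. A limit theorem is needed only when the regularization parameter vanishes, and then only under $P$. In that case robustness in norm requires more than a bounded feasible set and a unique minimizer, as Example~\ref{ex:counter} shows. We have not considered the separate results on single data perturbation and influence functions in \cite[Section~5]{ZXS}.

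\end{document}
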